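\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Gap}{\mathrm{Gap}}
\numberwithin{equation}{section}

\title{One Bit Can Cost as Much as the Whole Sum:\\ Limits of Concentrated Privacy under Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Skellam mechanism releases $d$ counts in one round of secure aggregation, with concentrated differential privacy that survives collusion. It needs about $\sqrt d$ clients. Without collusion, one round of aggregation is known to simulate every central mechanism up to a small statistical error. We show that this universality fails for concentrated and pure privacy once even a vanishing fraction of the clients collude. If a $1/\log^{1.99}d$ fraction may collude, estimating just the median of the $d$ counts takes $d^{1/2-o(1)}/\sqrt\rho$ clients under $\rho$-zCDP and $d^{1-o(1)}/\varepsilon$ clients under $\varepsilon$-DP. A trusted curator needs $O(1/\varepsilon)$. The bounds hold for all one-round protocols, with unlimited communication and computation, and Skellam and discrete Laplace noise match them. A single colluder already makes it impossible to estimate the AUC of real-valued scores. Finally, we show that the obstruction lies in the high R\'enyi orders. For a gap problem about the largest count, zCDP needs $d^{1/4-o(1)}$ clients, while $O(\log^2d)$ suffice, against the same fraction of colluders, if the R\'enyi curve is truncated.
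\end{abstract}

\section{Introduction}

Distributed differential privacy replaces a trusted curator with a secure sum~\cite{secagg}. Agarwal, Kairouz and Liu~\cite{skellam} proposed Skellam noise for this model, and two of its properties concern us here. It is closed under summation, so privacy survives when some clients reveal their noise to the server. It also obeys a Gaussian-like R\'enyi bound at every order, so it has none of the rare catastrophic failures of binomial noise.

The mechanism pays for every coordinate of the sum, even when the analyst wants one number computed from it. It is no longer clear that this is necessary. Bitansky, Erabelli, Garg and Ishai~\cite{begi} showed that clients can encode their data so that the sum reveals any chosen function and, up to a small statistical error, nothing else. Their theorem does not cover collusion. Known lower bounds do cover it, but let a large constant fraction of the clients collude~\cite{bcjm,cu}. This leaves a basic question. When only a few clients collude, can some encoding keep both guarantees of the Skellam mechanism and pay only for what it releases?

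\textbf{Our contributions}\quad We show that in general it cannot. Suppose that each of $n$ clients holds $d$ bits and that a $1/\log^{1.99}d$ fraction may collude. Theorem~\ref{thm:main} shows that a $\rho$-zCDP protocol that estimates the $k$-th largest count with error below $n/4$, for $k\le\lceil d/2\rceil$, must have
\[ \rho n^2\ge \sqrt{kd}\cdot d^{-o(1)}. \]
For pure privacy, $\varepsilon n$ replaces $\rho n^2$. The statistic has sensitivity one, and the bound holds even for a one-bit test. For the median, no protocol improves by more than $d^{o(1)}$ on adding noise to every count (Corollary~\ref{cor:opt}). Theorem~\ref{thm:one} gives an unbounded gap from the central model with one colluder.

No argument that applies to approximate privacy can prove these bounds in full. With a $\Theta(1/\log d)$ fraction of colluders, Theorem~\ref{thm:upper} solves the test for $k=1$ using $O(\log^2 d)$ clients, with a Gaussian-like R\'enyi curve up to order $\Theta(\sqrt n)$. So zCDP and truncated CDP are exponentially far apart under secure aggregation, on a task that a curator solves under pure privacy with a constant number of clients.

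The lower bound has two steps. The honest aggregate carries limited information, which makes the acceptance probability nearly a low-degree polynomial in the data of any one possible coalition. An interpolation argument then turns low degree in each coalition separately into low degree in all of them together.

\textbf{Related work}\quad Balcer et al.~\cite{bcjm} and Cheu and Ullman~\cite{cu} obtain lower bounds for robust shuffle protocols through pan-privacy. The closest result is the $\Omega(\sqrt d)$ bound for selection in~\cite{cu}, which holds for approximate privacy when two thirds of the clients may collude. Asi et al.~\cite{asi} study selection through federated interfaces. Our results concern vanishing collusion, and our pure-privacy bound for the median is nearly linear in $d$.

That a coalition can rerun a one-round protocol on inputs of its choice is the residual function attack of~\cite{hlp}. McGregor et al.~\cite{mmprtv} relate privacy to communication complexity. Our first step uses ideas from the factorization norm and pattern matrix methods~\cite{ls,sherstov}. The second is a discrete relative of Bernstein's theorem on separately analytic functions; see~\cite{siciak}.

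Our upper bound uses an additive randomized encoding~\cite{hikr}. Such encodings are known with statistical security and no collusion~\cite{begi}, and with computational security under collusion~\cite{bf}. R\'enyi accounting calls for a pointwise bound on likelihood ratios under collusion, so we prove the version we need in the appendix.

\section{Preliminaries}

Logarithms are natural, and $c,C$ denote positive absolute constants. Neighboring datasets differ in one client's record. We write $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q(dP/dQ)^\alpha$. A mechanism is $\rho$-zCDP if $D_\alpha\le\rho\alpha$ on neighboring datasets for all $\alpha>1$. It is $\varepsilon$-DP if $D_\infty\le\varepsilon$.

\begin{definition}[One-round protocol]
Given public randomness $\omega$, client $i$ uses independent private coins to map its record $x_i$ to a message $R_i$ in a countable abelian group. The server computes its output from $\omega$ and $\sum_iR_i$. The protocol is private against $t$ colluders if, for every $S\subseteq[n]$ with $|S|\le t$, the view
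\[ V_S=\Big(\omega,\ \sum_{i\notin S}R_i\Big) \]
is a private mechanism of the records outside $S$.
\end{definition}

A coalition obtains $V_S$ by subtracting its own messages from the sum. The definition includes multi-message shuffling, since a multiset of messages is a sum of histograms.

Throughout, we put
\[ I=\rho n^2\ \text{ for $\rho$-zCDP},\qquad I=\varepsilon n\ \text{ for $\varepsilon$-DP}. \]
By group privacy~\cite[Proposition 1.9]{bs}, the laws of $V_S$ on any two datasets satisfy $D_2\le2I$.

\begin{definition}[Gap problem]
Each client holds $x_i\in\{0,1\}^d$, and the counts are the coordinates of $\sum_ix_i$. In $\Gap_k$, every count is promised to equal $n$ or to be at most $n/2$. The task is to decide whether at least $k$ counts equal $n$.
\end{definition}

A protocol solves a problem if it is correct with probability at least $0.9$ on every dataset satisfying the promise. Privacy is required on all datasets. An estimate of the $k$-th largest count with error below $n/4$ solves $\Gap_k$.

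We use the following bound from approximation theory.

\begin{lemma}[Paturi~\cite{paturi}]\label{lem:paturi}
Let $1\le k\le N$. A polynomial that is within $1/3$ of $\mathbf 1\{w\ge k\}$ for all $w\in\{0,\dots,N\}$ has degree at least $c\sqrt{k(N-k+1)}$.
\end{lemma}

\section{Lower Bounds under Concentrated Privacy}

Consider a protocol with a one-bit output, and let $u(x)$ be its acceptance probability. Extend $u$ linearly to signed measures on datasets. Privacy enters our lower bounds only through the next lemma.

\begin{lemma}\label{lem:factor}
Let $|S|\le t$, and let $s$ be a random parameter. For each $s$, let $P_s$ be a distribution on the records outside $S$ and $\sigma_s$ a signed measure on the records in $S$, both finitely supported. Then
\[ \big|\E_s\,u(P_s\otimes\sigma_s)\big|\le e^{I}\sup_{0\le f\le1}\big(\E_s\langle\sigma_s,f\rangle^2\big)^{1/2}. \]
\end{lemma}

\begin{proof}
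Let $\nu$ be the law of $V_S$ on one fixed dataset. On any other dataset, $V_S$ has a density with respect to $\nu$ of $L^2(\nu)$ norm at most $e^I$. By convexity, the same holds for its density $q_s$ under $P_s$.

Let $f_v(x_S)$ be the acceptance probability when $V_S=v$ and the coalition holds $x_S$. This function does not depend on the other records. Hence
\[ \E_s\,u(P_s\otimes\sigma_s)=\E_s\E_{v\sim\nu}\,q_s(v)\langle\sigma_s,f_v\rangle . \]
Apply Cauchy--Schwarz in $(s,v)$.
\end{proof}

\subsection{One Colluder via Discrepancy}

Suppose that $n/2$ clients hold scores $a_i$ and the other $n/2$ hold scores $a'_j$. The AUC is the fraction of pairs with $a_i>a'_j$. Its sensitivity is $2/n$, so a curator estimates it to constant accuracy with $O(1/\varepsilon)$ clients, whatever the range of the scores.

\begin{theorem}\label{thm:one}
Suppose a protocol is private against one colluder and distinguishes AUC $0$ from AUC $1$ for scores in $\frac12\mathbb Z\cap[0,2^m]$. Then $ne^I\ge\sqrt m$. In particular, no number of clients suffices for real-valued scores.

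If the records lie in $\F_2^m$ and the comparison $a>a'$ is replaced by $\langle a,a'\rangle=0$, then $ne^I\ge\sqrt{2^m-1}$.
\end{theorem}

\begin{proof}
Choose $\ell$ uniformly from $[m]$, and let $s$ be a uniform dyadic subinterval of $\{0,\dots,2^m-1\}$ with $2^\ell$ elements. Set every $a'_j$ to its midpoint. Let $P_s^+$ and $P_s^-$ be uniform on its upper and lower halves. Drawing the $a_i$ independently from $P_s^+$ gives AUC $1$, and drawing them from $P_s^-$ gives AUC $0$.

For $0\le f\le1$, the quantity $|\langle P_s^+-P_s^-,f\rangle|$ is twice the size of an increment of the dyadic martingale of $f$. The increments are orthogonal, so
\[ \E_s\langle P_s^+-P_s^-,f\rangle^2=\frac{4\operatorname{Var}f}{m}\le\frac1m. \]
Switch the $n/2$ clients from $P_s^-$ to $P_s^+$ one at a time. Lemma~\ref{lem:factor} gives $0.8\le\frac n2e^Im^{-1/2}$.

For the second statement, set every $a_j'$ to a uniform nonzero $s\in\F_2^m$. Let $P_s^\pm$ be uniform on the two cosets of $s^\perp$. Then $\langle P_s^+-P_s^-,f\rangle=2\hat f(s)$, whose mean square is at most $1/(2^m-1)$ by Parseval's identity.
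\end{proof}

\subsection{Tight Bounds via Polynomial Approximation}

For a statistic of $d$ counts, this argument yields only $I\gtrsim\log d$, because $f$ can guess a relevant coordinate with probability $1/d$. Our main result is exponentially stronger.

\begin{theorem}\label{thm:main}
Let $d\ge150$, $n\ge\log d$, $t\ge1$ and $1\le k\le\lceil d/2\rceil$. Put
\[ b=\max\{\lceil n/t\rceil,\lceil\log d\rceil\}. \]
Every one-round protocol that solves $\Gap_k$ and is $\rho$-zCDP or $\varepsilon$-DP against $t$ colluders satisfies
\begin{equation}\label{eq:main}
I+\log(200b)\ \ge\ \sqrt{kd}\,\exp\big(-C\sqrt{b\log b}\big).
\end{equation}
\end{theorem}

The last factor is $d^{-o(1)}$ whenever $n/t=o(\log^2d/\log\log d)$.

\subsubsection{Proof of Theorem~\ref{thm:main}}

We first describe the hard datasets and state a lemma that approximates their acceptance probability by a polynomial. We deduce the theorem from it, and then prove the lemma. Set
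\[ A=8eb,\quad r=\big\lceil e^{4\sqrt{b\log A}}\big\rceil,\quad m=40000\,r,\quad L=\Big\lfloor\frac d{4bm}\Big\rfloor,\quad K=2bL. \]
Since $b\ge6$, we have $b\ge\log A$ and hence $r\ge A^4$. Also $4bm=\exp(O(\sqrt{b\log b}))$. If $L=0$, then \eqref{eq:main} is trivial for large $C$. So assume $L\ge1$, which gives $d/(4m)\le K\le d/(2m)$.

Split the clients into $b$ \emph{blocks}, each of size at most $\lceil n/b\rceil\le\min\{t,2n/b\}$. All clients in a block will hold the same record. Split $Km$ of the coordinates into $K$ \emph{groups} of size $m$. Put $k'=\min\{k,\lceil K/4\rceil\}$. Of the remaining coordinates, set $k-k'$ to one and the others to zero in every record.

Given $z_1,\dots,z_b\in\{0,1\}^K$, generate a dataset as follows. In each group $g$, choose a hidden coordinate $s_g$ uniformly and independently. Then, independently for each block $l$ and group $g$, place ones on an $r$-subset of the group. This subset is uniform if $z_{l,g}=0$, and is uniform among those containing $s_g$ if $z_{l,g}=1$. Let $U(z_1,\dots,z_b)$ be the resulting acceptance probability.

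For integers $K\ge w_1\ge\dots\ge w_b\ge0$, order the groups uniformly at random, and let $z_l$ indicate the first $w_l$ of them. Write $W(w_1,\dots,w_b)$ for the expectation of $U$.

\begin{lemma}\label{lem:joint}
Let $D=(I+\log(200b))\,e^{\sqrt{b\log A}}$. If $D<L$, then some polynomial of degree at most $D$ is within $0.01$ of $W(w,\dots,w)$ for all $w\in\{0,\dots,K/2\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $w_1=\dots=w_b=w$. The hidden coordinates of the $w$ chosen groups have count $n$. Every other grouped coordinate is set to one by each block independently, with probability at most $r/m$. The probability that any of these is set by more than $b/4$ blocks is at most
\[ d\,2^b(r/m)^{b/4}=d\cdot2500^{-b/4}\le0.01. \]
Otherwise they all have count at most $n/2$, and the promise holds. Thus $W(w,\dots,w)$ is within $0.11$ of $\mathbf 1\{w\ge k'\}$.

Lemmas~\ref{lem:joint} and~\ref{lem:paturi}, together with $k'\ge kK/(4d)$, now give
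\[ D\ge\min\big\{L,\ c\sqrt{k'K/4}\big\}=\Omega\Big(\frac{K}{bd}\sqrt{kd}\Big)=\Omega\Big(\frac{\sqrt{kd}}{bm}\Big). \]
This is \eqref{eq:main}.
\end{proof}

The proof of Lemma~\ref{lem:joint} starts with one block at a time. Put $w_0=K$ and $w_{b+1}=0$.

\begin{lemma}\label{lem:single}
Fix $l$ and all $w_j$ with $j\ne l$. For every integer $q\ge0$, the function $w_l\mapsto W(w_1,\dots,w_b)$ on $\{w_{l+1},\dots,w_{l-1}\}$ is within $e^Ir^{-(q+1)/2}$ of a polynomial of degree at most $q$.
\end{lemma}

\begin{proof}
Consider one group. For a coordinate $s$ and an $r$-subset $Y$, put $h_s(Y)=\frac mr\mathbf 1\{s\in Y\}-1$. This has mean zero over uniform $Y$ for each $s$, and over uniform $s$ for each $Y$.

With $p=r/m$, the covariance matrix of the indicators $\mathbf 1\{s\in Y\}$ has largest eigenvalue $p(1-p)m/(m-1)$. Therefore, with inner products under the uniform measure,
\begin{equation}\label{eq:op}
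\E_s\langle h_s,f\rangle^2\le\frac{1-p}{p(m-1)}\|f\|_2^2\le\frac1r\|f\|_2^2 .
\end{equation}

Fix $z_j$ for $j\ne l$, and write $z=z_l$. Given $s=(s_g)$, the record of block $l$ is independent of the other records. Its density with respect to uniform subsets is
\[ \prod_g\big(1+z_gh_{s_g}(Y_g)\big)=\sum_{J\subseteq[K]}z^Jh_{s,J},\qquad z^J=\prod_{g\in J}z_g,\quad h_{s,J}=\prod_{g\in J}h_{s_g}(Y_g). \]
The terms with $|J|\le q$ contribute to $U$ a polynomial in $z$ of degree at most $q$. Let $\sigma_s$ be the signed measure given by the other terms.

Let $0\le f\le1$ have orthogonal Efron--Stein decomposition $f=\sum_Jf_J$. Since $h_s(Y)$ has mean zero in $Y$, we have $\langle h_{s,J},f\rangle=\langle h_{s,J},f_J\rangle$. Since it has mean zero in $s$, these functions of $s$ are orthogonal for distinct $J$. Tensorizing \eqref{eq:op} gives
\[ \E_s\langle\sigma_s,f\rangle^2\le\sum_{|J|>q}r^{-|J|}\|f_J\|_2^2\le r^{-(q+1)}. \]
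Block $l$ has at most $t$ clients. By Lemma~\ref{lem:factor}, $U$ is within $e^Ir^{-(q+1)/2}$ of the polynomial at every $z\in\{0,1\}^K$.

Now symmetrize as in~\cite{mp}. View the $z_j$ as sets, with $z_0=[K]$ and $z_{b+1}=\emptyset$. The joint law of the $z_j$ with $j\neq l$ does not depend on $w_l$. Given them, $z_l$ is $z_{l+1}$ together with a uniform subset of $z_{l-1}\setminus z_{l+1}$ of size $w_l-w_{l+1}$. The expectation of $z_l^J$ is then a polynomial in $w_l$ of degree at most $|J|$.
\end{proof}

On the diagonal $w_1=\dots=w_b$, the middle variables have no room to move. We make room by moving the variables to interpolation nodes one after another. Each interpolation magnifies the later errors, so the degrees must grow. Because $r$ is large, they grow slowly.

\begin{proof}[Proof of Lemma~\ref{lem:joint}]
Put $I'=I+\log(200b)$ and $D_0=0$. For $l=1,\dots,b$, define
\[ q_l=\Big\lfloor\frac{4(I'+D_{l-1}\log A)}{\log r}\Big\rfloor,\qquad D_l=D_{l-1}+q_l . \]
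At each step, $D_l+I'/\log A$ grows by a factor of at most $1+4\log A/\log r$. Hence
\[ D_b\le I'\exp(4b\log A/\log r)\le D<L. \]

In the interval $(K-lL,\,K-(l-1)L]$, choose $q_l+1$ integer nodes $a_{l,i}$ with equal spacing $\Delta=\lfloor L/(q_l+1)\rfloor\ge L/(2(q_l+1))$. Their Lagrange polynomials $\lambda_{l,i}$ satisfy, for $w\in[0,K]$,
\[ \sum_i|\lambda_{l,i}(w)|\le\sum_{i=0}^{q_l}\frac{(K/\Delta)^{q_l}}{i!\,(q_l-i)!}\le\frac{(8b(q_l+1))^{q_l}}{q_l!}\le A^{q_l}. \]
For $w\in\{0,\dots,K/2\}$, define
\[ W_l(w)=\sum_{i_1,\dots,i_l}\lambda_{1,i_1}(w)\cdots\lambda_{l,i_l}(w)\;W(a_{1,i_1},\dots,a_{l,i_l},w,\dots,w). \]
The arguments of $W$ are nonincreasing, so this is well defined. Moreover, $W_0(w)=W(w,\dots,w)$, and $W_b$ is a polynomial of degree at most $D_b$.

To compare $W_{l-1}$ with $W_l$, fix $w$ and $i_1,\dots,i_{l-1}$. The permitted range of the $l$-th argument contains $w$ and all the nodes $a_{l,i}$. Interpolation is exact on the polynomial from Lemma~\ref{lem:single}. Using $A\le r^{1/4}$ and the choice of $q_l$, we get
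\[ |W_l(w)-W_{l-1}(w)|\le A^{D_{l-1}}(1+A^{q_l})\,e^Ir^{-(q_l+1)/2}\le2A^{D_{l-1}}e^Ir^{-(q_l+1)/4}\le\frac1{100b}. \]
Summing over $l$ completes the proof.
\end{proof}

\textbf{Selection}\quad The bound for $k=1$ also holds, with $I+\log d$ in place of $I$, for protocols that output a coordinate whose count is less than $n/2$ below the maximum. Define acceptance to mean that the output is a hidden coordinate. On the diagonal, this has probability at most $1/m$ for $w=0$ and at least $0.89$ for $w\ge1$. In Lemma~\ref{lem:single}, apply Lemma~\ref{lem:factor} to each of the $d$ possible outputs, multiplying $\sigma_s$ by the indicator that this output is hidden. The error grows by a factor of $d$, and the rest is unchanged.

\section{Applying the Bounds to Federated Analytics}

\textbf{Skellam is nearly optimal}\quad We call the $\lceil d/2\rceil$-th largest count the median.

\begin{corollary}\label{cor:opt}
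Fix $\gamma>0$. Let $\rho,\varepsilon\le1$, $n\ge\log d$ and $n/\log^{2-\gamma}d\le t\le n/2$. To estimate the median count with error below $n/4$ and probability $0.9$, in one round and against $t$ colluders, the following numbers of clients are necessary and sufficient:
\[
\begin{array}{lcc}
&\text{necessary}&\text{sufficient}\\[2pt]
\rho\text{-zCDP}& d^{1/2-o(1)}/\sqrt\rho& O\big(\sqrt{d\log d/\rho}\big)\\[2pt]
\varepsilon\text{-DP}& d^{1-o(1)}/\varepsilon& O(d\log d/\varepsilon).
\end{array}
\]
The protocols in the last column estimate all $d$ counts.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:main} with $k=\lceil d/2\rceil$.

For zCDP, each client adds Skellam noise of variance $\mu/(n-t)$ to every coordinate. The honest noise then has variance at least $\mu$. By~\cite[Corollary 3.6]{skellam}, with squared $\ell_2$ sensitivity and $\ell_1$ sensitivity both $d$, we have $D_\alpha\le(\alpha+3)d/(2\mu)$ at integer orders $\alpha\ge2$. Monotonicity gives $D_\alpha\le5\alpha d/(2\mu)$ for all $\alpha>1$, so we take $\mu=5d/(2\rho)$. The total noise has moment generating function at most $e^{2\mu\lambda^2}$ for $|\lambda|\le1$. The largest error is therefore $O(\sqrt{\mu\log d})$ with probability $0.9$.

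For pure privacy, use negative binomial shares, any $n-t$ of which sum to discrete Laplace noise of scale $d/\varepsilon$; see~\cite{hm}. The largest error is $O(d\log d/\varepsilon)$ with probability $0.9$.
\end{proof}

\textbf{Truncating the R\'enyi curve}\quad Truncated CDP~\cite{bdrs} imposes the zCDP inequality only up to a finite order. This relaxation changes the answer.

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $n\ge C\log^2d$ and $t\le cn/\log d$. There is a one-round protocol for $\Gap_1$ in which every view $V_S$ with $|S|\le t$ satisfies, on neighboring datasets,
\[ D_\alpha\le C\alpha/n\qquad\text{for all }2\le\alpha\le c\sqrt n. \]
\end{theorem}

For fixed $\varepsilon$ and large $n$, this gives $(\varepsilon,e^{-\Omega(\varepsilon\sqrt n)})$-DP. Against the same fraction of colluders, $1$-zCDP needs $n\ge d^{1/4-o(1)}$ by Theorem~\ref{thm:main}.

To prove the theorem, we must aggregate a nonlinear function. For a function $f$ of $n$ inputs and a set $H\subseteq[n]$, write $x_H\sim x'_H$ if the \emph{residual functions} $f(x_H,\cdot)$ and $f(x'_H,\cdot)$ are equal. The following lemma is proved in the appendix.

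\begin{lemma}\label{lem:encode}
Let $f$ be a Boolean function on a product of $n$ finite sets, and let $\eta,\beta>0$. There are independent randomized encoders $R_i$ into some $\F_2^N$ with two properties. First, $f(x)$ can be decoded from $\sum_iR_i(x_i)$ with error at most $\beta$. Second, for every $H$, every pair $x_H\sim x'_H$ and every $g$,
\[ \Pr\Big[\sum_{i\in H}R_i(x_i)=g\Big]\le e^\eta\Pr\Big[\sum_{i\in H}R_i(x_i')=g\Big]. \]
\end{lemma}

The analysis below combines the idea of the sparse vector technique~\cite{dnrrv} with amplification of randomized response, as in~\cite{fmt}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Lambda=n/(10\log(100d))$. The hypotheses give $t,\sqrt n\le\Lambda$. Publicly draw thresholds $\tau_j=0.7n-\Lambda E_j$, where the $E_j$ are independent standard exponential variables.

Each client independently keeps each of its bits with probability $1/2$, and otherwise replaces it by a uniform bit. Let $f$ indicate that, for some $j$, the $j$-th randomized count is at least $\tau_j$. The clients encode $f$ by Lemma~\ref{lem:encode}, with $\eta=1/n$ and $\beta=0.01$. Only finitely many functions $f$ can arise, so one message length serves all of them.

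With probability $0.99$, all thresholds lie in $[0.6n,0.7n]$. Under the promise, each randomized count has mean $3n/4$ or mean at most $n/2$. Correctness follows from Hoeffding's inequality.

For privacy, let $y_j$ be the randomized count of the honest clients. Form a transcript by scanning $j=1,2,\dots$. Report ``low'' if $y_j<\tau_j-t$, and report $y_j$ otherwise. Stop after the first $j$ with $y_j\ge\tau_j$. The thresholds and the transcript determine the residual function: it is identically one if the scan stops, and low coordinates never affect it. We bound the R\'enyi moment of this pair.

\emph{One coordinate.} Fix neighboring datasets and a coordinate, and drop the index $j$. Write the two laws of $y$ as $(1\pm\psi)M$, where $M$ is their average. Either $\psi=0$, or $\psi=\pm\frac12\E_M[B\mid y]$, where $B\in\{\pm1\}$ is the changed client's randomized bit.

Condition on the set of $N$ other honest clients who used a uniform bit. By exchangeability, the conditional mean of $B$ given $y$ is the average of $N+1$ uniform signs. Also $N\ge n/8$ except with probability $e^{-cn}$. By Jensen's and Hoeffding's inequalities, the variables
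\[ \sqrt n\,|\psi|\qquad\text{and}\qquad|y-\E_My|/\Lambda \]
have bounded exponential moments of every fixed order under $M$.

Let $2\le\alpha\le\sqrt n$. Put $G(\psi)=(1+\psi)^\alpha(1-\psi)^{1-\alpha}$ and $\Phi(\psi)=G(\psi)-1-(2\alpha-1)\psi$. On $|\psi|\le1/2$, the function $\Phi$ is convex, and
\[ 0\le\Phi(\psi)\le C\alpha^2\psi^2e^{3\alpha|\psi|},\qquad G(\psi)\ge e^{-3\alpha|\psi|}. \]
Let $\pi(y)=\Pr[\tau\le y]$ and $\pi_0=\pi(\E_My)$. The function $\log\pi$ is $1/\Lambda$-Lipschitz.

For fixed $\tau$, let $\bar\psi$ be the conditional mean of $\psi$ given the report. Define
\[ p=\E_\tau\E_M[G(\bar\psi);\,y<\tau],\qquad q=\E_\tau\E_M[G(\bar\psi);\,y\ge\tau]. \]
Jensen's inequality gives $q=\E_M[G(\psi)\pi(y)]\ge c\pi_0$. Also $p+q-1=\E_\tau\E_M\Phi(\bar\psi)$.

Let $\mathcal E$ be the event that the report is not low. We claim that the low report contributes $O(\alpha^2/n)M(\mathcal E)$ to $\E_M\Phi(\bar\psi)$. If $M(\mathcal E)\ge1/2$, this follows from convexity and $\E_M\Phi(\psi)=O(\alpha^2/n)$. Otherwise, $\E_M\psi=0$ and Cauchy--Schwarz give $\bar\psi^2\le CM(\mathcal E)/n$ on the low report, which again implies the claim. Averaging over $\tau$ and using Cauchy--Schwarz once more,
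\[ p+q-1\le\E_M\big[(\Phi(\psi)+C\alpha^2/n)\,\pi(y+t)\big]=O(\alpha^2\pi_0/n). \]
Thus $p+q\le1+\kappa q$ with $\kappa=O(\alpha^2/n)$. For $\alpha\le c\sqrt n$, we have $\kappa\le1/2$.

\emph{The whole scan.} The coordinates are independent. The R\'enyi moment $Z_j$ of the scan from coordinate $j$ onward therefore satisfies $Z_j=q_j+p_jZ_{j+1}$, with $Z_{d+1}=1$. Backward induction gives $Z_j\le1/(1-\kappa)$. So the thresholds and the residual function have $D_\alpha=O(\alpha/n)$.

By Lemma~\ref{lem:encode}, the law of the real view is within a factor $e^{\pm\eta}$ of a fixed post-processing of this pair. That adds at most $(2\alpha-1)\eta/(\alpha-1)\le3/n$ to $D_\alpha$.
\end{proof}

\section{Conclusion}

Collusion resistance and privacy at all R\'enyi orders together restrict what one round of secure aggregation can do, even when few clients collude. For the median of $d$ counts, the Skellam mechanism is then optimal among all protocols up to $d^{o(1)}$.

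Three questions remain. The bound on counts is polynomial in $d$ only for collusion fractions down to about $\log\log d/\log^2d$, and we do not know whether one colluder forces a polynomial bound. For the largest count under zCDP, there is a gap between $d^{1/4}$ and $d^{1/2}$. Finally, Theorem~\ref{thm:upper} is a feasibility result with extremely long messages, and an efficient version would be of practical interest. None of our lower bounds applies to multi-round protocols or to computational privacy.

\appendix
\section{Proof of Lemma~\ref{lem:encode}}

All groups below are finite vector spaces over $\F_2$, and products of functions on a group are convolutions. A \emph{tag} on a set $H$ with $|H|\ge2$ consists of elements $(\xi_i)_{i\in H}$ of a new direct summand whose only linear relation is $\sum_i\xi_i=0$.

Each client first replaces its input by a fixed representative of its $\sim$ class. This settles the case $|H|=1$.

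Given nonempty sets $A_1,\dots,A_n,T\subseteq\Gamma$, call $g$ \emph{$H$-dead} if $g+\sum_{i\notin H}a_i\notin T$ for all choices $a_i\in A_i$. Otherwise call it \emph{$H$-live}. We construct functions whose live coefficients are private, suppress their dead coefficients, and turn the result into messages.

\subsection{Masking the Live Coefficients}

\begin{lemma}\label{lem:mask}
For each $\delta>0$, there are $\Gamma$, sets $A_i$ and $T$, a function $\phi_0:\Gamma\to\{0,1\}$ supported on $T$, and independent random functions $C_i=C_i(x_i)$ supported on $A_i$ and taking finitely many values, such that:
\begin{enumerate}
\item $\langle\phi_0,\prod_iC_i\rangle=f(x)$ always.
\item If $|H|\ge2$ and $x_H\sim x'_H$, the two laws of the $H$-live part of $\prod_{i\in H}C_i$ are within $\delta$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Modes.} A \emph{mode} of client $i$ is either an input value, called real and given depth $0$, or a piece whose support contains $i$. \emph{Pieces} with support $H$, where $|H|\ge2$, are of two kinds.
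\begin{itemize}
\item A \emph{seed} is a triple $(H,u,v)$, where $u\sim v$ are distinct inputs on $H$. Its depth is $1$ and its \emph{leader} is $\min H$.
\item A \emph{mask} is a pair $(H,m)$, where $m=(m_i)_{i\in H}$ is a tuple of modes with a \emph{foreign} entry, meaning a piece with support other than $H$. Its leader is the first client with a foreign entry. Its \emph{parents} are the $m_i$, and its depth is one more than their largest depth.
\end{itemize}
The \emph{stack} of a mode at $i$ consists of the pieces met by starting from that mode and following parents at $i$. An $n$-tuple of modes is \emph{matched} if each piece in any stack is in the stack of every client in its support. A tuple on $H$ is \emph{completable} if it extends to a matched tuple.

A completable tuple without a foreign entry is either all real or of the form $(p,\dots,p)$. Indeed, an entry with support $H$ lies in the stack of every other entry.

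An entry $m_i$ of a tuple on $H$ is \emph{active} if it is real, or is a piece with support $H$ and leader $i$. Real modes and seeds are \emph{admissible}. A mask $(H,m)$ is admissible if $m$ is completable, has admissible entries, and has an active entry.

\emph{There are finitely many admissible pieces.} Take an admissible mask, and place it on top of a matched completion of its parents. List the mask and all its ancestors by increasing depth, with supports $H_j$ and leaders $\ell_j$. Those containing a given client form an initial segment of that client's stack, in order.

The first occurrence of a support is a seed or has a real parent. It thus contains a client that has not appeared before, so at most $n$ supports occur. If $i<j$ are consecutive occurrences of one support, then piece $i$ is the active parent of piece $j$. This gives:
\begin{itemize}
\item[(a)] no support strictly between positions $i$ and $j$ contains $\ell_i$;
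\item[(b)] the last support before position $j$ that contains $\ell_j$ differs from $H_j$, by the choice of leader.
\end{itemize}
We claim that any $3^k$ consecutive positions contain more than $k$ supports. This is clear for $k=0$. If it fails for some $k$ but holds for $k-1$, the same $k$ supports occur in each third of the window.

Choose $j$ in the middle third whose next occurrence $j^+$ is latest. Then $j^+$ is in the last third. Let $i<j$ be the last position containing $\ell_j$. It lies in the window, since $H_j$ occurs in the first third. By (a) and (b), $H_i$ does not occur in $(i,j^+]$. If $i$ is in the first third, then $H_i$ misses the middle third. If $i$ is in the middle third, this contradicts the choice of $j$. The claim follows. Admissible depths are therefore below $3^n$, and the number $R$ of admissible pieces is finite.

\emph{The functions.} Write group elements as monomials. Take independent generators $X_{i,y}$ for the input values, one tag for each admissible mask, and two tags for each seed. For a real mode $y$, a seed $p=(H,u,v)$ and a mask $p=(H,m)$, set respectively
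\[ F_{y,i}=X_{i,y},\qquad F_{p,i}=X_{i,u_i}\xi^+_{p,i}\pm X_{i,v_i}\xi^-_{p,i},\qquad F_{p,i}=\xi_{p,i}F_{m_i,i}. \]
The minus sign is used only at the leader. Write $F_m=\prod_iF_{m_i,i}$ and $X_u=\prod_iX_{i,u_i}$.

Let $A_i$ consist of the monomials of client $i$'s admissible modes. Let $T$ consist of the $X_y$ for full inputs $y$, and put $\phi_0(X_y)=f(y)$. A product of one monomial per client is in $T$ only if each tag is carried by all or none of its support. Hence, if $m$ is not completable, every monomial of $F_m$ is dead.

Put $B_0=1$ and $B_k=\lceil2(R+1)/\delta\rceil B_{k-1}^n$. The leader of an admissible piece $p$ of depth $k$ draws $\sigma_p$ uniformly from $[B_k]$. Define
\[ C_i=X_{i,x_i}+\sum_{p\ni i}c_{p,i}F_{p,i}, \]
where the sum is over admissible pieces, and $c_{p,i}$ is $\sigma_p$ at the leader and $1$ elsewhere.

\emph{Correctness.} Expand $\prod_iC_i$ over tuples of modes. Unmatched tuples contribute nothing on $T$. A matched tuple that is not all real has a seed in its stacks, because every mask has a piece among its parents. Its mask tags cancel, and its seeds have disjoint supports. Its part on $T$ is thus a product of factors $X_u-X_v$, one per seed, with input monomials for the other clients. Since $u\sim v$, this is annihilated by $\phi_0$. Only $X_x$ remains.

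\emph{Privacy.} Expand $\prod_{i\in H}C_i=\sum_mc(m)F_m$, and condition on all $\sigma_p$ with support other than $H$. Up to dead monomials, the product equals
\[ X_{x_H}+\sum_{p=(H,u,v)}\sigma_p(X_u-X_v)+\sum_{p=(H,m)}\big(\sigma_p+c(m)\big)F_m+Q. \]
The sums run over seeds and admissible masks on $H$. The term $Q$ collects the tuples without an active entry, so it is fixed and does not depend on $x_H$.

Let $v$ be a fixed representative of the class of $x_H$. If $v\ne x_H$, replace $X_{x_H}$ by $X_v$ and add one to the coefficient of the seed $(H,x_H,v)$. Each displayed coefficient of depth $k$ is now $\sigma_p$ plus an integer shift of size at most $B_{k-1}^n$. The shift is determined by $x_H$ and variables of smaller depth. Exposing the coefficients in order of depth shows that their joint law is within $\delta/2$ of the product of uniform laws. This proves the second property.
\end{proof}

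\subsection{Suppressing the Dead Coefficients}

\begin{lemma}\label{lem:gate}
For each $\delta'>0$, there are functions $E_{i,a}$ for $a\in A_i$, on a common group and with $\|E_{i,a}\|_1\le1$, such that:
\begin{enumerate}
\item $\prod_{i\in H}E_{i,a_i}$ depends only on $H$ and $g=\sum_{i\in H}a_i$. Call it $E_{H,g}$.
\item $\|E_{H,g}\|_1\le\delta'$ if $|H|\ge2$ and $g$ is $H$-dead.
\item Some $\phi$ with $|\phi|\le1$ satisfies $|\langle\phi,E_{[n],g}\rangle-\phi_0(g)|\le\delta'$ for all $g\in\sum_iA_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $S$ with $|S|\ge2$ that has dead elements, we encode a pair $(a_i,b_i)\in A_i\times\F_2$ by repeating the following trial. Each client in $S$ is genuine with probability $\lambda$, and the other clients are always genuine.
\begin{itemize}
\item A genuine client draws $a'$ uniformly from $A_i$ and sends $(a',0,b')$. Here $b'=b_i$ if $a'=a_i$, and $b'$ is uniform otherwise.
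\item Any other client sends $(g_i,\xi_i,b')$, where $\xi$ is a tag on $S$ and $b'$ is uniform. Here $g_i$ is a uniform $S$-dead element if $i=\min S$, and is zero otherwise.
\end{itemize}

Consider the sum over $H$. The law of its first two components does not depend on the inputs. Its last bit is uniform unless every client in $H$ is genuine and draws $a'=a_i$. That event has an input-independent probability, and it produces $(\sum a_i,0,\sum b_i)$. So the law of the sum depends only on $\sum a_i$ and $\sum b_i$.

Suppose $H=S$ and $g=\sum a_i$ is dead. The event above has probability $O(\lambda^{|S|})$. Trials with no genuine client put mass $\Omega(1)$ on both $(g,0,0)$ and $(g,0,1)$. The two values of $\sum b_i$ therefore give laws at $\chi^2$ distance $O(\lambda^{2|S|})$.

Suppose instead that $H=[n]$ and $g=\sum a_i\in T$. The first two components can equal $(g,0)$ only if all clients are genuine. Indeed, the tag cancels only when all or none of $S$ are genuine, and a dead element cannot be completed to $T$. The indicator of $(g,0)$, signed by the last bit, thus has mean $(-1)^{\sum b_i}\Theta(\lambda^{|S|})$ and second moment at most $\lambda^{|S|}$.

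Use $\lceil\lambda^{-3|S|/2}\rceil$ independent trials and let $\lambda\to0$. In the first case, the total variation distance tends to zero. In the second, $\sum b_i$ can be decoded with error tending to zero.

Let $\mu^S_{i,a,b}$ be the law of this encoding, and set
\[ E_{i,a}=\mathbf 1_{\{a\}}\otimes\bigotimes_S\tfrac12\big(\mu^S_{i,a,0}-\mu^S_{i,a,1}\big). \]
After convolution over $H$, each factor indexed by $S$ is half the difference between the laws for $\sum b_i=0$ and $\sum b_i=1$. This gives the first two properties. For the third, let $\phi$ be $\phi_0$ of the first component, multiplied by the signs of all the decoded bits.
\end{proof}

\subsection{From Functions to Messages}

\begin{lemma}\label{lem:sample}
Let $B\ge1$. Suppose each client has at most $B$ inputs $z_i$, with associated functions $\Delta_{i,z_i}$ of $\ell_1$ norm at most $B$. Write $\Delta_{z_H}=\prod_{i\in H}\Delta_{i,z_i}$. Suppose that $|\phi|\le1$ and that $\langle\phi,\Delta_z\rangle$ is always within $1/4$ of a Boolean function of $z$.

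Then this function has an additive encoding with error at most $\beta$ such that, for all $H$, $z_H$ and $z'_H$, the log-likelihood ratio between the two sums is at most $\kappa\|\Delta_{z_H}-\Delta_{z'_H}\|_1$. Here $\kappa$ depends only on $n$, $B$ and $\beta$.
\end{lemma}

\begin{proof}
List the point mass at zero together with the normalized absolute values of all nonzero functions $\Delta_{i,z_i}$ and $\Delta_{z_H}-\Delta_{z'_H}$. The list has at most $M=M(n,B)$ entries. Let $\pi$ be their uniform mixture, and put $\theta=1/(2MB)$. Then $\theta|\Delta_{i,z_i}|\le\pi/2$.

Client $i$ sends a group element $g$ and a bit $s$, chosen with probability $\frac12(\pi(g)+(-1)^s\theta\Delta_{i,z_i}(g))$. For $|H|=h$, the sum has law
\[ \tfrac12\big(\pi^{*h}+(-1)^s\theta^h\Delta_{z_H}\big)\ \ge\ \tfrac14\pi^{*h}. \]
By the choice of $\pi$, we have pointwise
\[ |\Delta_{z_H}-\Delta_{z_H'}|\le M^h\,\|\Delta_{z_H}-\Delta_{z'_H}\|_1\,\pi^{*h}. \]
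The likelihood ratio is therefore at most $1+\|\Delta_{z_H}-\Delta_{z'_H}\|_1$.

Repeat this $\kappa=O(\theta^{-2n}\log(2/\beta))$ times. Decode by averaging $\theta^{-n}(-1)^s\phi(g)$ and rounding.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
Fix $\delta>0$ and apply Lemma~\ref{lem:mask}. Let $z_i$ consist of $x_i$ and client $i$'s coefficients $\sigma_p$, and put
\[ \Delta_{i,z_i}=\sum_aC_i(a)E_{i,a}. \]
The bound $B$ for these functions does not depend on $\delta'$. By Lemma~\ref{lem:gate}, equal live parts give $\|\Delta_{z_H}-\Delta_{z'_H}\|_1\le2B^n\delta'$. Also $\langle\phi,\Delta_z\rangle$ is within $B^n\delta'$ of $f(x)$.

Take $\delta'$ small and apply Lemma~\ref{lem:sample} with error $1/4$. Couple the live parts for equivalent inputs. We obtain an encoding of $f$ with error at most $1/4$ in which equivalent inputs give sums within $2\delta$ in total variation.

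Now apply Lemma~\ref{lem:sample} a second time. Take $z_i=x_i$, let $\Delta_{i,x_i}$ be the law of the encoder just built, and let $\phi$ be its decoder. This time $B$ depends only on the input sets, so $\kappa$ does not depend on $\delta$. The log-likelihood ratio is at most $4\kappa\delta$. Choosing $\delta=\eta/(4\kappa)$ completes the proof.
\end{proof}

\end{document}
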